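# How Far Can a Rhythm Drift in the Evolutionary State-Space Model?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The evolutionary state-space model of Gao, Shen, Shahbaba, Fortin and Ombao describes brain signals as positive mixtures of AR(2) sources. All epochs share the mixing matrix and the phases of the sources, while the moduli evolve. Such mixtures approximate any single continuous scalar spectrum. We ask which *changes* of spectrum they can approximate when the sources have unit variance and their number is unlimited.

For one electrode and continuous spectra, we give a necessary and sufficient condition. For two epochs and any number of electrodes, we then consider AR(2) peaks that keep their variances but change their frequencies and widths. We find the exact limit of the best approximation error as the widths and shifts shrink in proportion. In the simplest case, one electrode records a peak of variance one and half-width $b$ that moves by $d$, in white noise of variance $\tau^2$. The limit, in both the $L^2$ and the uniform norm, is
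$$\Big(\tfrac4\pi\arctan e^{-\pi b/d}-\tau^2\Big)^+ .$$
If two electrodes record the peak, the limit is positive at every noise level. The formula comes from an extremal problem for Cauchy laws, which we solve by conformal mapping. If unit variance is imposed on the innovations instead of the sources, every finite family of continuous scalar spectra can be approximated.

*Key words and phrases:* Autoregressive mixture; Cauchy law; harmonic measure; spectral approximation; state-space model.

## 1. Introduction

This paper aims to determine which evolutions of a spectrum can be described by oscillators whose frequencies and weights never change. The question comes from the evolutionary state-space model (E-SSM) of Gao et al. (2020), designed for local field potentials (LFPs) recorded over many epochs. In that model the electrodes observe a positive mixture of independent AR(2) sources, plus white noise. The mixing matrix is common to all epochs, the phases of the autoregressive roots are fixed in advance, and the sources have unit variance for identifiability. A source can therefore evolve only through its modulus, which sets the width of its spectral peak.

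As a motivating example, take a rhythm at 10 Hertz early in a session and at 10.5 Hertz late in it. Drifts of peak frequency have been observed in brain recordings (Benwell et al., 2019). One source with a fixed phase cannot follow such a drift. A large collection of sources might, because narrowing those on one side of a peak and widening those on the other moves the peak of their sum.

In the literature, AR(2) mixtures are justified by approximation of a single spectrum. Theorem 2 of Gao et al. (2020) states that they are dense among continuous spectra, and Granados-Garcia et al. (2022, 2023) build Bayesian methods on this idea. The approximating weights, however, depend on the target, whereas the E-SSM must use the same weights in every epoch. To our knowledge, the resulting problem of simultaneous approximation has not been studied.

Our contributions are the following.

1. For one electrode, we characterize the finite families of continuous spectra that the E-SSM can approximate.
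2. For two epochs and any number of electrodes, we compute the best error for drifting AR(2) peaks of constant variance, exactly in the narrow-peak limit. With one electrode, this gives a sharp noise threshold above which the drift can be represented.
3. We solve the underlying extremal problem for Cauchy laws.
4. For one electrode and one narrow peak of constant width, we bound the required noise level independently of the number of epochs.
5. For one electrode, we show that the obstruction disappears if the innovations, rather than the sources, have unit variance.

## 2. The E-SSM as a Class of Spectra

### 2.1 Sources in a single epoch

Frequencies lie in $[0,\pi]$, and $dm=d\omega/\pi$. Spectra are densities with respect to $m$. Thus the autocovariance at lag $n$ is $\int\cos(n\omega)f\,dm$, and white noise of variance $\tau^2$ has the constant spectrum $\tau^2$.

A source with phase $\psi\in[0,\pi]$ and modulus $\rho=e^y>1$ has autoregressive coefficients $2e^{-y}\cos\psi$ and $-e^{-2y}$. Put $\zeta=\psi+iy$. When the source has variance one, its spectrum is
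$$k_\zeta(\omega)=\frac{\tanh y\,|\sin\zeta|^2}{|\cos\zeta-\cos\omega|^2}. \tag{2.1}$$
For small $y$ and $0<\psi<\pi$, this is a peak near $\psi$ with half-width about $y$. As $y\to\infty$, it tends uniformly to $1$. When the innovations have variance one, the spectrum is $V(\zeta)k_\zeta$, where
$$V(\zeta)^{-1}=4e^{-2y}\tanh y\,|\sin\zeta|^2\le 1-e^{-4y}. \tag{2.2}$$

We also need two limiting kinds of source. On the compact set $Q=[0,\pi]\times[0,\infty]$, define the probability measure $K_\zeta$ to be $k_\zeta m$ if $0<y<\infty$, the spectral line $\delta_\psi$ if $y=0$, and the white spectrum $m$ if $y=\infty$.

### 2.2 Mixtures over multiple epochs

With $p$ electrodes and $R$ epochs, the spectral matrices of an E-SSM are
$$g_r(\omega)=\sum_{n=1}^N a_na_n'\,k_{\psi_n+iy_{nr}}(\omega)+s_rI_p,\qquad r=1,\dots,R. \tag{2.3}$$
The columns $a_n\in[0,\infty)^p$ of the mixing matrix and the phases $\psi_n$ do not depend on $r$. The widths $y_{nr}>0$ and the noise variances $s_r\ge0$ may.

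Let $\mathcal G$ be the convex cone of all families (2.3), with $N$ arbitrary. As in the approximation theorem of Gao et al., we do not require $N\le p$. Our lower bounds remain valid under that restriction. Requiring strictly positive entries in $a_n$ would not change the closure of $\mathcal G$.

For a family $f=(f_1,\dots,f_R)$ and $1\le\alpha\le\infty$, define
$$E_\alpha(f)=\inf_{g\in\mathcal G}\ \max_{r,j,j'}\ \|(f_r-g_r)_{jj'}\|_{L^\alpha(m)} .$$
This is the error that no number of sources can remove. We call $f$ *representable* if $E_\infty(f)=0$.

The same quantity arises if the phases are prescribed, one per band, and the bands become arbitrarily fine. Indeed, the sources of any $g\in\mathcal G$ can be moved to distinct nearby prescribed phases with a uniformly small change in $g$.

## 3. Theory

We begin with the description of all representable families for one electrode. Proofs are deferred to the Supplementary Material. For continuous $\varphi$, write $\varphi^*(\psi)=\sup_{y>0}\int\varphi\,dK_{\psi+iy}$.

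**Theorem 1.** *Let $p=1$, and let $f_1,\dots,f_R$ be continuous and nonnegative. The following are equivalent.*

*(a) The family $f$ is representable.*

*(b) Some sequence in $\mathcal G$ has autocovariances converging to those of $f$ at every lag and in every epoch.*

*(c) There are constants $s_r\ge0$ and finite positive measures $\Pi_r$ on $Q$, all with the same phase marginal, such that $f_rm=\int K_\zeta\,d\Pi_r(\zeta)+s_rm$ for every $r$.*

*(d) We have $\sum_r\int\varphi_rf_r\,dm\le0$ whenever the $\varphi_r$ are continuous, $\int\varphi_r\,dm\le0$ for each $r$, and $\sum_r\varphi_r^*\le0$ on $[0,\pi]$.*

For $R=1$, condition (c) always holds, since $f_1m$ can be placed on the edge $y=0$. This recovers the density of AR(2) mixtures. By (b), a failure of representability is visible in finitely many autocovariances. No estimator with values in $\mathcal G$ can then be consistent for those autocovariances. The simplest failure is the following.

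**Corollary 1.** *In Theorem 1, suppose that each $f_r$ vanishes at some frequency. Then $f$ is representable if and only if $f_1=\dots=f_R$.*

Our main result gives the exact cost of a drift. For $d,b_1,b_2>0$, define
$$\varepsilon(d;b_1,b_2)=\frac2\pi\max_{0<\theta<\pi}\ \arctan\frac{\sin\theta}{\sinh\big[\{(\pi-\theta)b_1+\theta b_2\}/d\big]}, \tag{3.1}$$
and put $\varepsilon(0;b_1,b_2)=0$. For equal widths the maximum is at $\theta=\pi/2$, so
$$\varepsilon(d;b,b)=\frac2\pi\arctan\frac1{\sinh(\pi b/d)}=\frac4\pi\arctan e^{-\pi b/d}. \tag{3.2}$$

**Theorem 2.** *Fix a nonnegative $p\times q$ matrix $M$, a noise variance $\tau^2\ge0$, and distinct frequencies $\psi_1,\dots,\psi_q\in(0,\pi)$. For $l\le q$ and $r=1,2$, fix $w_{lr}=x_{lr}+ib_{lr}$ with $b_{lr}>0$. For small $h>0$, let*
$$f^h_r=M\operatorname{diag}\big(k_{\psi_1+hw_{1r}},\dots,k_{\psi_q+hw_{qr}}\big)M'+\tau^2I_p,\qquad r=1,2 .$$
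*Put $\varepsilon_l=\varepsilon(|x_{l1}-x_{l2}|;b_{l1},b_{l2})$ and $\Lambda=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_q)$. Then, for every $1<\alpha\le\infty$,*
$$\lim_{h\to0}E_\alpha(f^h)=E^*:=\max_{j,j'}\big(M\Lambda M'-\tau^2I_p\big)^+_{jj'} . \tag{3.3}$$
*For $\alpha=1$, every limit point of $E_1(f^h)$ lies in $[E^*/3,E^*]$. If $p=1$ and $\tau^2>M\Lambda M'$, then $f^h$ is representable for all sufficiently small $h$.*

Consider one electrode and one peak of unit variance and constant width, with $0<\tau^2<1$. The critical drift is
$$d^*=\frac{\pi b}{\log\cot(\pi\tau^2/4)} .$$
For small $h$, a drift below $d^*$ is representable and a drift above $d^*$ is not. Thus a cleaner recording tolerates less drift. If a drifting peak reaches two electrodes, an off-diagonal entry in (3.3) is positive for every $\tau^2$.

At the scale of its width, an AR(2) peak is a Cauchy density. The constant (3.1) is the solution of the following problem.

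**Theorem 3.** *Fix real $x_1,x_2$ and positive $b_1,b_2$. Consider all random vectors $(X_1,Y_1,X_2,Y_2)$ with $Y_r\ge0$ such that $X_r+Y_rC$ is Cauchy with location $x_r$ and scale $b_r$ for $r=1,2$, where $C$ is an independent standard Cauchy variable. Then*
$$\min\ \Pr(X_1\ne X_2)=\varepsilon(|x_1-x_2|;b_1,b_2).$$

The minimizer shows how the model best imitates a drift to the right. Sources on the left are narrow in the first epoch and wide in the second, and sources on the right do the opposite. Together they supply a fraction $1-\varepsilon$ of the peak. Each epoch needs its own sources for the remaining fraction $\varepsilon$. In the other epoch these sources cannot be switched off, so they are flattened into white noise, and they must fit under the noise floor.

For small drifts, additional epochs cost at most a constant factor.

**Theorem 4.** *Let $p=1$. Fix $\psi\in(0,\pi)$, $b>0$, and real $x_1,\dots,x_R$ with $d=\max_r x_r-\min_r x_r>0$. Let $f_r^h=k_{\psi+h(x_r+ib)}+\tau^2$. For all sufficiently small $h$, the family $f^h$ is not representable if $\tau^2<\varepsilon(d;b,b)$, and is representable if $\tau^2>6/\sinh(\pi b/d)$.*

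When $d\le b$, these two noise levels differ by a factor of less than ten, whatever $R$ is.

Gao et al. state two normalizations. Their identifiability condition and approximation theorem give the sources unit variance, while their state equation gives the innovations a common variance. For a single epoch the mixing matrix absorbs the difference. For two or more epochs it does not.

**Theorem 5.** *Let $p=1$, and replace $k_\zeta$ by $V(\zeta)k_\zeta$ in (2.3). Then every finite family of continuous nonnegative spectra is a uniform limit of families (2.3).*

## 4. Relation to Existing Results

The closest results concern one target at a time. Besides the papers on AR(2) mixtures cited above, Loper et al. (2020) prove density for related classes of covariance kernels, and Nguyen et al. (2025) give approximation rates for location-scale mixtures. Soto-Vásquez et al. (2026) decompose an ARMA spectrum exactly into Poisson and conjugate Poisson terms. None of these results requires several targets to share weights and locations. That requirement is what produces an error that persists as $N\to\infty$.

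The duality between (c) and (d) in Theorem 1 follows the pattern of Strassen (1965). The additional step is the passage to uniform approximation.

If $Y_1=Y_2=0$ is imposed in Theorem 3, the minimum is the total variation distance between two Cauchy laws. For equal scales this is $(2/\pi)\arctan\{d/(2b)\}$; see Nielsen and Okamura (2021). Allowing random scales reduces this cost, which is linear in a small drift, to the exponentially small value (3.2).

Our proof pairs an extremal conformal map with a harmonic function that certifies its optimality. This strategy comes from work on sharp inequalities for conjugate functions, notably Davis (1974) and Osękowski (2013). Prescribing the real part of a stopped planar Brownian motion is the idea of the conformal Skorokhod embedding of Gross (2019). We are not aware of an earlier solution of the problem in Theorem 3.

## 5. An Illustration at the Scale of the LFP Study

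The single-epoch simulation of Gao et al. (2020) uses the modulus $\rho=1.0012$. At their sampling rate of 1000 Hertz, this is a half-width of about 0.19 Hertz. Table 1 evaluates (3.2) at that width. The entries are values of the limiting formula, not simulation results.

**Table 1.** Critical ratio of noise variance to rhythm variance for one electrode.

| Drift (Hertz) | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $\varepsilon$ | 0.003 | 0.115 | 0.373 | 0.639 | 0.812 |

For the example of Section 1, the formula requires noise with about 37% of the variance of the rhythm. All the drifts in the table fit inside the alpha band of 8 to 12 Hertz. The relevant scale is therefore the width of the peak, rather than the width of its band.

## 6. Concluding Remarks

We have shown that the ability of AR(2) mixtures to approximate one spectrum does not extend to several epochs when the sources have unit variance. Theorem 5 suggests normalizing the innovations instead. A modulus then controls the power of a source as well as its width, so changes in fitted moduli may stand in for changes in frequency.

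Some questions remain open. Theorem 2 gives no rate in $h$, assumes that each peak keeps its variance, and determines the $L^1$ error only within a factor of three. For three or more epochs, Theorem 4 brackets the threshold but does not identify it.

## Supplementary Material: Proofs

Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. For $w\in\mathbb H$, let $P_w$ denote both the Cauchy density $\operatorname{Im}w/(\pi|x-w|^2)$ and its law. For real $w$, let $P_w=\delta_w$. Write $P\varphi(w)=\int\varphi\,dP_w$. The total variation norm of a measure is $\|\cdot\|$.

We use three classical facts (Garnett, 2007, Chapter I).

- A bounded continuous function on $\overline{\mathbb H}$ that is harmonic in $\mathbb H$ is the Poisson integral of its boundary values.
- A finite signed measure whose Poisson integral is nonnegative is itself nonnegative.
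- The Poisson integral of a finite signed measure converges nontangentially, almost everywhere, to the density of its absolutely continuous part (Fatou's theorem).

### S1. The AR(2) kernel

The map $\zeta\mapsto-\cos\zeta$ sends $T=\{0<\psi<\pi,\ y>0\}$ conformally onto $\mathbb H$. The function $H(\zeta)=\sin\psi\cosh y/|\sin\zeta|^2$ is positive and continuous on $T\cup(0,\pi)$. By (2.1),
$$H(\zeta)k_\zeta(\omega)=\pi P_{-\cos\zeta}(-\cos\omega),\qquad\zeta\in T. \tag{S.1}$$

**Lemma 1.**

*(i) The map $\zeta\mapsto K_\zeta$ is weakly continuous on $Q$. For continuous $\varphi$, the function $H(\zeta)\int\varphi\,dK_\zeta$ is harmonic on $T$ and continuous on $T\cup(0,\pi)$.*

*(ii) Let $\lambda$ be a finite signed measure on $[0,\pi]$, and suppose that $U(\zeta)=\int k_\zeta\,d\lambda$ is bounded above on $T$. Then $U^0(\psi)=\lim_{y\downarrow0}U(\psi+iy)$ exists almost everywhere, and $\lambda\le U^0m$.*

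*(iii) Let $\psi_0\in(0,\pi)$, $\varphi\in C_c(\mathbb R)$ and $\varphi_h(\omega)=\varphi\{(\omega-\psi_0)/h\}$. As $h\to0$,*
$$\int\varphi_h\,dK_\zeta-P\varphi\Big(\frac{\zeta-\psi_0}h\Big)\to0$$
*uniformly over $0\le\psi\le\pi$ and $0<y<\infty$.*

*Proof.* (i) The autocorrelations satisfy $\gamma_0=1$, $\gamma_1=\cos\psi/\cosh y$ and
$$\gamma_n=2e^{-y}\cos\psi\,\gamma_{n-1}-e^{-2y}\gamma_{n-2}.$$
They extend continuously to $Q$. For $n\ge1$, they equal $\cos n\psi$ at $y=0$ and $0$ at $y=\infty$. This gives weak continuity. Harmonicity follows from (S.1).

(ii) Suppose $U\le C$. By (S.1), $H(C-U)/\pi$ is the Poisson integral, evaluated at $-\cos\zeta$, of the image of $Cm-\lambda$ under $-\cos$. Hence $\lambda\le Cm$, and the singular part of $\lambda$ is nonpositive. Also, $U$ is the ratio of the Poisson integrals of the images of $\lambda$ and $m$. The curve $y\mapsto-\cos(\psi+iy)$ meets $\mathbb R$ at a right angle. Fatou's theorem therefore identifies $U^0m$ with the absolutely continuous part of $\lambda$.

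(iii) Put $\zeta=\psi_0+hz$ and $\omega=\psi_0+hx$. Factoring $\cos\zeta-\cos\omega$ as a product of sines gives
$$(h/\pi)k_\zeta(\omega)=P_z(x)\{1+o(1)\},$$
uniformly for bounded $z\in\mathbb H$ and bounded $x$. This proves the claim for bounded $z$.

For large $z$, use $|\sin\zeta|\le\cosh y$ and
$$|\cos\zeta-\cos\omega|^2=\{\cosh y-\cos(\psi-\omega)\}\{\cosh y-\cos(\psi+\omega)\}.$$
For $\omega$ near $\psi_0$, the last factor is at least a positive constant times $\cosh y$. Hence
$$k_\zeta(\omega)\le \frac{C\sinh y}{\cosh y-\cos(\psi-\omega)}\le C'\big(1+|\zeta-\omega|^{-1}\big).$$
For large $|z|$, both terms in (iii) are therefore $O(h+1/|z|)$. ∎

### S2. Proofs of Theorem 1, Corollary 1 and Theorem 5

*Proof of Theorem 1.* Clearly (a) implies (b).

*(b) is equivalent to (d).* The conditions on $(\varphi_r)$ in (d) say exactly that $\sum_r\int\varphi_rg_r\,dm\le0$ for all $g\in\mathcal G$. To see this, test on pure noise in one epoch and on a single source. By the Hahn–Banach theorem, (d) thus says that $(f_rm)$ is in the weak* closure of $\{(g_rm):g\in\mathcal G\}$. This implies (b), by approximating the first $n$ autocovariances within $1/n$. Conversely, (b) gives weak* convergence, since the masses are bounded and cosine polynomials are dense in $C[0,\pi]$.

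*(b) implies (c).* Each $g\in\mathcal G$ has a representation as in (c), with $\|\Pi_r\|+s_r$ equal to the variance in epoch $r$. Along a subsequence, the constants converge and the measures converge weakly on the compact set $Q$. The limits have a common phase marginal. By Lemma 1(i), they reproduce all cosine moments of $f_rm$.

*(c) implies (a).* Let $\mu$ be the common marginal, and put
$$f_r^+(\omega)=\int_{y>0}k_\zeta(\omega)\,d\Pi_r(\zeta),\qquad f_r^0=f_r-s_r-f_r^+,$$
with $k_\zeta=1$ at $y=\infty$. Then $f_r^0m$ is the phase marginal of the restriction of $\Pi_r$ to $\{y=0\}$, so $f_r^0\ge0$ almost everywhere. By Fatou's lemma, $f_r^+$ is lower semicontinuous. The null set $\{f_r^0<0\}$ is therefore open, and hence empty. Thus
$$s_r+f_r^+\le f_r\quad\text{everywhere.} \tag{S.2}$$

Let $\lambda_1,\dots,\lambda_R$ be finite signed measures with $\sum_r\int g_r\,d\lambda_r\le0$ for all $g\in\mathcal G$. By the Hahn–Banach theorem in $C[0,\pi]^R$, it suffices to prove the same inequality for $f$.

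Put $U_r(\zeta)=\int k_\zeta\,d\lambda_r$ and $U_r^*(\psi)=\sup_{y>0}U_r(\psi+iy)$. Testing as before gives $\lambda_r([0,\pi])\le0$ and $\sum_rU_r^*\le0$. Letting $y\to\infty$ gives $U_r^*\ge\lambda_r([0,\pi])$. Each $U_r^*$ is therefore bounded, and it is lower semicontinuous. Lemma 1(ii) yields $\lambda_r\le U_r^*m$. By (S.2), Fubini's theorem applies, and
$$\int f_r\,d\lambda_r=s_r\lambda_r([0,\pi])+\int_{y>0}U_r\,d\Pi_r+\int f_r^0\,d\lambda_r\le\int U_r^*\,d\mu .$$
Summing over $r$ completes the proof. ∎

*Proof of Corollary 1.* Suppose $f$ is representable. Evaluate (S.2) at a zero of $f_r$. Since $k_\zeta>0$ for $y>0$, we get $s_r=0$ and $\Pi_r(y>0)=0$. Hence $f_rm=\mu$ for every $r$. Conversely, equal spectra satisfy (c) with $\Pi_r$ carried by $\{y=0\}$. ∎

*Proof of Theorem 5.* Take $(\lambda_r)$ nonpositive on the modified cone, and define $U_r$ as above. Then $\lambda_r([0,\pi])\le0$ and
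$$\sum_rV(\psi+iy_r)U_r(\psi+iy_r)\le0$$
for all $\psi,y_1,\dots,y_R$. Let all widths except $y_r$ tend to infinity. Since $V\to1$, we obtain $VU_r\le C$ for a constant $C\ge0$. By (2.2), $U_r\le C(1-e^{-4y})$. Lemma 1(ii) gives $\lambda_r\le0$. Hence $\sum_r\int f_r\,d\lambda_r\le0$ for every nonnegative continuous family, and the Hahn–Banach theorem applies. ∎

### S3. Proof of Theorem 3

Write $W=v+i\theta$, and let $\mathcal S=\{v>0,\ 0<\theta<\pi\}$. This half-strip has two long sides and one short side. For $0\le t\le1$, define
$$\Phi_t(W)=\frac{i\pi t-W}{\sinh W}.$$
Its values on the three open sides are
$$\Phi_t(v)=\frac{-v+i\pi t}{\sinh v},\qquad\Phi_t(v+i\pi)=\frac{v+i\pi(1-t)}{\sinh v},\qquad\Phi_t(i\theta)=\frac{\pi t-\theta}{\sin\theta}. \tag{S.3}$$
On the long sides, the real part does not depend on $t$. Also,
$$\Phi_t=(1-t)\Phi_0+t\Phi_1,\qquad-\overline{\Phi_1(W)}=\Phi_0(\overline W+i\pi). \tag{S.4}$$

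Let $L(W)=\sinh W/W$, so that $\Phi_0=-1/L$. We have
$$|W|^2\operatorname{Im}L(W)=v\cosh v\sin\theta-\theta\sinh v\cos\theta. \tag{S.5}$$
For $v>0$ and $0<\theta\le\pi$, this is at least $\sinh v\,(\sin\theta-\theta\cos\theta)>0$. By (S.4), every $\Phi_t$ maps $\mathcal S$ into $\mathbb H$.

**Lemma 2.** *Let $w_r=x_r+ib_r\in\mathbb H$ with $d=x_2-x_1>0$. There are $W_0\in\mathcal S$, $c>0$ and $x_0\in\mathbb R$ such that*
$$w_1=x_0+c\Phi_0(W_0),\qquad w_2=x_0+c\Phi_1(W_0).$$
*Moreover, the exit point $Z$ from $\mathcal S$ of Brownian motion started at $W_0$ lies on the short side with probability $\varepsilon(d;b_1,b_2)$.*

*Proof.* Let $\theta_0$ attain the maximum in (3.1). Put $v_0=\{(\pi-\theta_0)b_1+\theta_0b_2\}/d$, $W_0=v_0+i\theta_0$ and $\Delta=w_2-w_1$. The first-order condition at $\theta_0$ is
$$0=d\sinh v_0\cos\theta_0-(b_2-b_1)\cosh v_0\sin\theta_0=\operatorname{Re}(\Delta\sinh W_0).$$
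Hence $\Delta=i\pi c/\sinh W_0=c\{\Phi_1(W_0)-\Phi_0(W_0)\}$ for a real $c$. Since $\operatorname{Re}\Delta>0$ and $\operatorname{Im}\sinh W_0>0$, we have $c>0$.

Next, $c\Phi_0(W_0)=iW_0\Delta/\pi$ has imaginary part $\{v_0d-\theta_0(b_2-b_1)\}/\pi=b_1$. This determines $x_0$.

Finally, the bounded harmonic function
$$\frac2\pi\arg\tanh\frac W2=\frac2\pi\arctan\frac{\sin\theta}{\sinh v}$$
equals $1$ on the short side and $0$ on the long sides. Its value at $W_0$ is the required probability. ∎

The next lemma supplies the certificate of optimality.

**Lemma 3.** *There are continuous functions $u:\overline{\mathbb H}\to[-1,1]$ and $\chi:\mathbb R\to[0,1]$ such that:*

*(i) $u$ is harmonic in $\mathbb H$;*

*(ii) $\chi(x)+\chi(-x)=1$, and $\chi=1$ on $(-\infty,-1]$;*

*(iii) $u(x+iy)\le\chi(x)$, with equality at $\Phi_0(W)$ for every $W$ on the three open sides of $\mathcal S$.*

*Proof. Step 1: inverting $\Phi_0$ on all of $\mathbb H$.* On $(\pi,3\pi/2)$, the function $\tan\theta/\theta$ increases from $0$ to $\infty$. For $v\ge0$, let $\Theta(v)$ be the point of this interval where it equals $\tanh v/v$. The function $\Theta$ is continuous. Put
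$$\mathcal D=\{v>0,\ 0<\theta<\Theta(v)\}\supset\mathcal S .$$
For $\pi<\theta<3\pi/2$, the right side of (S.5) equals
$$\theta v\cosh v\,|\cos\theta|\Big(\frac{\tanh v}v-\frac{\tan\theta}\theta\Big).$$
Thus $\operatorname{Im}L>0$ in $\mathcal D$, and $L$ is real on $\partial\mathcal D$. Also $L\to\infty$ as $v\to\infty$. So $L:\mathcal D\to\mathbb H$ is a proper holomorphic map, and it takes every value the same number of times.

The only zero of $L$ in $\overline{\mathcal D}$ is the simple zero $i\pi$. Small values are therefore taken only once, so $L$ is a conformal bijection. The same holds for $\Phi_0=-1/L$. The boundary of $\mathcal D$ is a Jordan curve in the Riemann sphere. By Carathéodory's theorem, $\Phi_0$ extends to a homeomorphism of the closures in the sphere, with $i\pi\mapsto\infty$ and $\infty\mapsto0$.

*Step 2: the function $u$.* On $\overline{\mathcal D}\setminus\{i\pi\}$, define
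$$G(W)=(i\pi-W)\Phi_0(W)+\int_0^W\Phi_0(z)\,dz,\qquad u\{\Phi_0(W)\}=1+\frac2{\pi^2}\operatorname{Re}G(W).$$
As $v\to\infty$, $G\to-\int_0^\infty(s/\sinh s)\,ds=-\pi^2/4$. So $u$ extends continuously to $\overline{\mathbb H}$, with $u(0)=1/2$, and it is harmonic in $\mathbb H$. Since $G'=(i\pi-W)\Phi_0'$, at the point $x+iy=\Phi_0(v+i\theta)$ we have
$$u_x=-\frac{2v}{\pi^2},\qquad u_y=\frac{2(\theta-\pi)}{\pi^2}. \tag{S.6}$$

On the short side, $G$ is purely imaginary, so $u=1$ on its image $(-\infty,-1)$. Near $i\pi$, $G$ is $i\pi\log(W-i\pi)$ plus a holomorphic function. Hence
$$\operatorname{Re}G=-\pi\{\arg(W-i\pi)+\pi/2\}+o(1)\ge-\pi^2+o(1).$$
So $\liminf u\ge-1$ at infinity. Since $u_x<0$, it follows that $u\ge-1$ everywhere.

*Step 3: the function $\chi$.* For $0<|x|<1$, let $\tilde v(x)>0$ solve $\tilde v/\sinh\tilde v=|x|$. Put $\tilde v(x)=0$ for $|x|\ge1$, and define
$$\chi(x)=\frac12-\frac2{\pi^2}\int_0^x\tilde v(s)\,ds .$$
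We have $\int_0^1\tilde v(s)\,ds=\int_0^\infty(s/\sinh s)\,ds=\pi^2/4$. This gives (ii) and $0\le\chi\le1$.

Along the lower side of $\mathcal S$, the differential $d\Phi_0$ is real. Along the upper side, $i\pi-W=-v$ is real. In both cases (S.3) gives
$$du=\frac2{\pi^2}\operatorname{Re}\{(i\pi-W)\,d\Phi_0\}=-\frac2{\pi^2}\tilde v(x)\,dx .$$
The images of both sides end at $0$, where $u=\chi=1/2$. Together with the value of $u$ found on the short side, this proves the equality in (iii).

*Step 4: the inequality.* By (S.3), the image $\Gamma$ of the upper side is a graph over $0<x<1$. Its height tends to $0$ as $x\to0$ and to $\infty$ as $x\to1$. Thus $\mathbb H\setminus\Gamma$ has two components. The one consisting of $\{x\le0\}$ and the region above $\Gamma$ is $\Phi_0(\mathcal S)$, because its boundary contains the image $(-1,0)$ of the lower side. The other is the image of $\mathcal D\cap\{\theta>\pi\}$.

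By (S.6), $u_y<0$ on the first component and $u_y>0$ on the second. On the vertical line through $x$, the maximum of $u$ is therefore at $y=0$ if $x\le0$, and on $\Gamma$ if $0<x<1$. In both cases it equals $\chi(x)$. For $x\ge1$, the inequality $u_x<0$ gives $u(x+iy)\le\inf_{x'<1}\chi(x')=0=\chi(x)$. ∎

**Lemma 4.** *Let $A\ge0$, $w_r=x_r+ib_r\in\mathbb H$ and $\varepsilon=\varepsilon(|x_1-x_2|;b_1,b_2)$. Let $\Pi_1,\Pi_2$ be finite positive measures on $\overline{\mathbb H}$ whose real-part marginals are both at most $\mu$. Put $\sigma_r=\int P_z\,d\Pi_r(z)-AP_{w_r}$. Then*
$$\|\mu\|\ge A(1+\varepsilon)-\|\sigma_1\|-\|\sigma_2\| .$$

*Proof.* If $x_1=x_2$, then $\|\mu\|\ge\|\Pi_1\|\ge A-\|\sigma_1\|$. Otherwise we may assume $x_1<x_2$, because (3.1) is symmetric in $b_1,b_2$. After a translation and a dilation, we may also assume $x_0=0$ and $c=1$ in Lemma 2.

Put $u_1(z)=u(z)$ and $u_2(z)=u(-\bar z)$. Each is the Poisson integral of its boundary values and is bounded by $1$ in absolute value. Hence $Au_r(w_r)\le\int u_r\,d\Pi_r+\|\sigma_r\|$. By Lemma 3,
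$$\int u_1\,d\Pi_1+\int u_2\,d\Pi_2\le\int\{\chi(x)+\chi(-x)\}\,d\mu(x)=\|\mu\| .$$

By (S.4), $u_1(w_1)+u_2(w_2)$ is the value at $W_0$ of
$$u\{\Phi_0(W)\}+u\{\Phi_0(\overline W+i\pi)\},$$
which is bounded and harmonic on $\mathcal S$. By (S.3) and Lemma 3, this function equals $1$ on the long sides and $2$ on the short side. By Lemma 2, its value at $W_0$ is $1+\varepsilon$. ∎

*Proof of Theorem 3.* Let $\Pi_r$ be the law of $X_r+iY_r$. The hypothesis says that $\int P_z\,d\Pi_r=P_{w_r}$. The measure
$$\mu=\Pr(X_1\in\cdot)+\Pr(X_2\in\cdot,\ X_1\ne X_2)$$
dominates both marginals and has mass $1+\Pr(X_1\ne X_2)$. Lemma 4 with $A=1$ gives the lower bound.

If $x_1=x_2$, the constants $(X_r,Y_r)=(x_r,b_r)$ attain it. If $x_1<x_2$, take
$$X_1+iY_1=x_0+c\Phi_0(Z),\qquad X_2+iY_2=x_0+c\Phi_1(Z).$$
For bounded continuous $\varphi$, the function $P\varphi(x_0+c\Phi_t)$ is bounded and harmonic on $\mathcal S$, and continuous up to the open sides. Its mean at $Z$ is thus its value at $W_0$, so these vectors satisfy the hypothesis. By (S.3), $X_1=X_2$ unless $Z$ lies on the short side. ∎

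### S4. Proof of Theorem 2

We first transfer the construction from Cauchy laws to AR(2) spectra.

**Lemma 5.** *Fix $\psi\in(0,\pi)$, $W_0\in\mathcal S$, $c>0$, $x_0\in\mathbb R$ and $t_1,\dots,t_R\in[0,1]$. Put $F_r=x_0+c\Phi_{t_r}$, and let $Z$ be the Brownian exit point from $\mathcal S$ started at $W_0$. Suppose that one measure of mass $1+\beta$ dominates the laws of all the variables $\operatorname{Re}F_r(Z)$. Then, for each $\beta'>\beta$, the scalar family $k_{\psi+hF_r(W_0)}+\beta'$, $r\le R$, is representable for all small $h$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)(1+\beta+R\eta)\le1+\beta'$. Remove from $\mathcal S$ small closed discs about the corners $0$ and $i\pi$. Let $Z'$ be the exit point of the same Brownian path from the remaining domain $\mathcal S'$. Planar Brownian motion does not hit given points, so the discs can be chosen with $\Pr(Z'\ne Z)\le\eta$.

Each $F_r$ is bounded on $\mathcal S'$. For small $h$, the map $\Psi_r=\psi+hF_r$ therefore sends $\mathcal S'$ into $T$, within $O(h)$ of $\psi$. In particular, for small $h$,
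$$B_r:=H\{\Psi_r(Z')\}/H\{\Psi_r(W_0)\}\le1+\eta .$$
Lemma 1(i) and optional stopping give the exact identity
$$K_{\Psi_r(W_0)}=\mathbb E\big[B_rK_{\Psi_r(Z')}\big]=\int K_\zeta\,d\Pi_r(\zeta),$$
where $\Pi_r$ is the law of $\Psi_r(Z')$ weighted by $B_r$. Comparing masses shows that $\|\Pi_r\|=1$.

Let $\mu_r$ be the phase marginal of $\Pi_r$, and let $\bar\mu$ be the image of the dominating measure under $x\mapsto\psi+hx$, restricted to $[0,\pi]$. Then $\mu_r\le(1+\eta)(\bar\mu+\nu_r)$, where $\nu_r$ comes from the event $Z'\ne Z$ and has mass at most $\eta$. The measure $\mu=(1+\eta)(\bar\mu+\sum_r\nu_r)$ dominates every $\mu_r$, and $\|\mu\|\le1+\beta'$.

Add to $\Pi_r$ the measure $\mu-\mu_r$ placed at $y=\infty$, and put $s_r=1+\beta'-\|\mu\|$. The phase marginals now all equal $\mu$, and the spectrum has increased by exactly $\beta'$. This is condition (c) of Theorem 1. ∎

*Upper bound.* Fix $\eta>0$. For each $l$, the scalar pair $k_{\psi_l+hw_{lr}}+\varepsilon_l+\eta$, $r=1,2$, is representable for small $h$. This is immediate if $x_{l1}=x_{l2}$. Otherwise apply Lemmas 2 and 5. The two real parts agree outside an event of probability $\varepsilon_l$, so we may take $\beta=\varepsilon_l$.

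The two spectra of this pair have the same variance. In a scalar approximant with uniform error $e$, the noise variances thus differ by at most $2e$, and we may replace them by a common value. A common constant is a uniform limit of sources with $y\to\infty$. Hence the pair can be approximated with no noise term.

Multiply such approximants by $M_lM_l'$, where $M_l$ is column $l$ of $M$, and sum over $l$. With $B=M(\Lambda+\eta I_q)M'$, this shows that the pair $f_r^h-\tau^2I_p+B$ is representable. For each $j$, add a source with $y\to\infty$ that reaches only electrode $j$ and contributes variance $(\tau^2-B_{jj})^+$. The resulting representable pair differs from $f^h$ by the constant matrix with entries $(B-\tau^2I_p)^+_{jj'}$.

Since $E_\alpha\le E_\infty$, letting $\eta\to0$ gives $\limsup E_\alpha(f^h)\le E^*$. If $p=1$ and $\tau^2>M\Lambda M'$, the difference is zero for small $\eta$. This proves the last assertion of the theorem.

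*Lower bound.* Suppose that along a sequence $h\to0$ there are $g^h\in\mathcal G$ with $L^\alpha$ error at most $e<\infty$. Fix an entry $(j,j')$, and put $A_l=M_{jl}M_{j'l}$ and $\tau_0^2=\tau^2\mathbf 1\{j=j'\}$. From now on, $f_r^h$ and $g_r^h$ denote this entry.

Since the mixing matrix is nonnegative,
$$g_r^h=\int k_\zeta\,d\Pi_r^h(\zeta)+s_r^h,$$
with $s_r^h\ge0$ and positive measures $\Pi_r^h$ that have a common phase marginal $\mu^h$. Integration gives
$$\|\mu^h\|+s_r^h\le\sum_lA_l+\tau_0^2+e. \tag{S.7}$$

For each $l$, take the images of $\Pi_r^h$ and $\mu^h$ under $\zeta\mapsto(\zeta-\psi_l)/h$. Along a subsequence they converge vaguely to measures $\Pi_{lr}$ on $\overline{\mathbb H}$ and $\mu_l$ on $\mathbb R$. The real-part marginal of $\Pi_{lr}$ is at most $\mu_l$, as one sees by testing on nonnegative functions of $x$ multiplied by a cutoff in $y$. Since the $\psi_l$ are distinct, windows of width $O(h)$ about them are eventually disjoint. So (S.7) gives
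$$\sum_l\|\mu_l\|\le\sum_lA_l+\tau_0^2+e. \tag{S.8}$$

Put $\sigma_{lr}=\int P_z\,d\Pi_{lr}(z)-A_lP_{w_{lr}}$. For $\varphi\in C_c(\mathbb R)$, the function $P\varphi$ is continuous on $\overline{\mathbb H}$ and vanishes at infinity. Lemma 1(iii) with $\psi_0=\psi_l$, together with (S.7), yields
$$\int\varphi\,d\sigma_{lr}=\lim_{h\to0}\int\varphi_h\,(g_r^h-f_r^h)\,dm .$$
If $\alpha>1$, Hölder's inequality bounds the last integral by $O(h^{1-1/\alpha})$, so $\sigma_{lr}=0$. If $\alpha=1$, the disjointness of the windows gives $\sum_l\|\sigma_{lr}\|\le e$ for each $r$.

Now apply Lemma 4 to each $l$, sum, and compare with (S.8). We obtain
$$\sum_lA_l\varepsilon_l-\tau_0^2\le\begin{cases}e,&\alpha>1,\\3e,&\alpha=1.\end{cases}$$
The left side is $(M\Lambda M'-\tau^2I_p)_{jj'}$. Maximizing over the entry completes the proof. ∎

### S5. Proof of Theorem 4

The negative assertion is Theorem 2 applied to two epochs in which $x_r$ is smallest and largest.

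For the positive assertion, apply Lemma 2 to those two epochs. Its proof gives $W_0=v_0+i\pi/2$ with $v_0=\pi b/d$. By (S.4), epoch $r$ corresponds to $t_r=(x_r-\min_sx_s)/d$. On the long sides, $\operatorname{Re}\Phi_t(Z)$ does not depend on $t$. By Lemma 5, it therefore suffices to dominate the contributions of the short side, for all $t\in[0,1]$, by one measure of mass $6/\sinh v_0$.

The map $\cosh$ sends $\mathcal S$ conformally onto $\mathbb H$, with $W_0\mapsto i\sinh v_0$ and $i\theta\mapsto\cos\theta$. So the density of $Z$ at $i\theta$ is
$$\frac{\sinh v_0\,\sin\theta}{\pi(\cos^2\theta+\sinh^2v_0)}\le\frac{\sin\theta}{\pi\sinh v_0}.$$
The real part on this side is $X=(\pi t-\theta)/\sin\theta$, and $dX/d\theta=-(1+X\cos\theta)/\sin\theta$. We claim that
$$0<\frac{\sin^2\theta}{1+X\cos\theta}\le\kappa(X):=\begin{cases}3,&|X|\le\pi/2,\\ \min(1,\pi^2/X^2),&|X|>\pi/2.\end{cases}$$

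By the symmetry $(\theta,t)\mapsto(\pi-\theta,1-t)$, we may assume $\theta\le\pi/2$. Then $X\ge-\theta/\sin\theta\ge-\pi/2$, and
$$1+X\cos\theta\ge1-\theta\cot\theta\ge\theta^2/3\ge(\sin^2\theta)/3 .$$
If $|X|>\pi/2$, then $X>0$, so $1+X\cos\theta\ge1$ and $\sin\theta\le\pi/X$. This proves the claim.

Hence $X$ is strictly monotone in $\theta$, and the short side contributes a density of at most $\kappa(x)/(\pi\sinh v_0)$ for every $t$. Since $\int\kappa(x)\,dx=6\pi$, this bound has mass $6/\sinh v_0$. ∎
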